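\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}

\title{\textsf{\textbf{A Short Convergence Proof and a Counterexample for a \\ Second-Order Method in Two-Player Zero-Sum Games}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Gao, Lin, and Kroer state that a regularized semi-smooth Newton (SSN) method, applied to the Douglas-Rachford residual of a matrix game, converges locally quadratically. Their constant and their proof both depend on a two-point linearization bound. We give a short proof of their theorem, with a smaller constant, whenever that bound holds near the limit. We show that it holds exactly at strictly complementary equilibria, and so in every game with a unique equilibrium. As an assertion about all games, the theorem is false: in an explicit $5\times5$ game the method converges only linearly, from an open set of starting points that comes arbitrarily close to a solution. Finally, we recover the quadratic estimate for all games by averaging the affine pieces that the method has visited. The positive results all follow from one inner-product inequality.
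\end{abstract}

\section{Introduction to Second-Order Game Solving}
The Nash equilibria of a zero-sum game with payoff matrix $A\in\mathbb{R}^{n\times m}$ are the solutions of
\begin{equation}
\min_{x\in\Delta^n}\max_{y\in\Delta^m}x^\top Ay,
\end{equation}
where $\Delta^n$ and $\Delta^m$ are probability simplices. To compute them to high precision, \citet{Yang} apply an SSN method to the Douglas-Rachford residual $R$ of this problem, with regularization $\theta\|R(z_k)\|$. Their main result (Theorem~4 there) asserts local quadratic convergence: for all $k$ beyond some $k_0$,
\begin{equation}\label{eq:claim}
\|R(z_{k+1})\|\le C\|R(z_k)\|^2,\qquad
C=\frac1{\tau^2}\left[L_2\Big(2+\frac{L_2}{\theta\tau}\Big)^2+\theta L_1\Big(2+\frac{L_2}{\theta\tau}\Big)\right].
\end{equation}
Here $L_1$ is a Lipschitz constant of $R$. With $Z^*$ the zero set of $R$, the constants $\tau$ and $L_2$ come from a local error bound and a \emph{two-point bound} (their Conditions~3 and~2):
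\begin{align}
\|R(z)\|&\ge\tau\,\dist(z,Z^*),\label{eq:eb}\\
\|R(z')-R(z)-G(z'-z)\|&\le L_2\|z'-z\|^2\qquad\text{for }G\in\partial R(z).\label{eq:two}
\end{align}
Their proof infers \eqref{eq:two} from strong semi-smoothness. That inference is not valid, because semi-smoothness keeps one of the two points fixed. For instance, $t\mapsto\max\{t,0\}$ is strongly semi-smooth but violates \eqref{eq:two} at $z=-s$, $z'=s$ as $s\downarrow0$. The theorem can therefore be read in two ways: with \eqref{eq:two} as a hypothesis, or as an assertion about every game. We prove the first and disprove the second.

The analysis of regularized Newton methods under an error bound goes back to \citet{Li} and \citet{Zhou}. The closest result to our positive one is due to \citet{Hu}. They use partial smoothness to show that Douglas-Rachford residuals are locally smooth under strict complementarity, and deduce superlinear convergence from an error bound. Fast convergence under strict complementarity is thus known in substance, and our contribution in that case is the shorter argument and its constant. Methods designed for degenerate solutions solve constrained or proximal subproblems \citep{Fischer,Lee}, or first move to a point with a nonsingular Jacobian \citep{Ding,Ge}. We establish three results.

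\textbf{A Short Proof.} On an affine piece of $R$, the SSN step is an exact proximal point step. The classical proximal point estimates \citep{Rockafellar,Luque} then reduce to
\[
R(z_{k+1})=-\theta\|R(z_k)\|\,(z_{k+1}-z_k),\qquad \|z_{k+1}-z_k\|\le\dist(z_k,Z^*),
\]
which give \eqref{eq:claim} with $\theta/\tau$ in place of $C$. Nothing is lost by working on an affine piece, since \eqref{eq:two} forces $R$ to be locally affine. The proof has no remainder terms and uses neither semi-smoothness nor an error-bound theorem for polyhedral maps. It also shows that the iterates stay near $Z^*$ and converge, which the original proof does not address.

\textbf{A Counterexample.} For each $q\in(0,1)$, we add two actions to rock-paper-scissors so that $\|R(z_k)\|$ has exact order $q^k$. Hence no constant makes \eqref{eq:claim} true in that game. Cycling of nonsmooth Newton methods away from a solution is known \citep{BenGharbia}. In our example the pieces cycle forever while the iterates converge.

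\textbf{A Guarantee for All Games.} We modify the method so that it averages the affine pieces seen so far, still with one linear solve per iteration. Near the solution set of any game, all but at most $n+m$ of its steps are quadratic. The idea of accumulating linearizations and counting dimensions is borrowed from \citet{Charisopoulos}.

\section{Preliminaries and Technical Background}\label{sec:prelims}
We fix notation and state the two elementary lemmas that we need. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Two-Player Zero-Sum Games}
Let $\Pi$ be the Euclidean projection onto $\mathcal{S}=\Delta^n\times\Delta^m$. Fix $\gamma>0$ and define the skew-symmetric matrix
\[
K=\gamma\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix}.
\]
A profile $\hat z\in\mathcal S$ is a Nash equilibrium exactly when $-K\hat z$ is normal to $\mathcal S$ at $\hat z$, that is, when $\Pi((I-K)\hat z)=\hat z$.

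\begin{definition}
An equilibrium is \emph{strictly complementary} if each player puts positive probability on every one of their pure best responses.
\end{definition}

\subsection{Operator Splitting Methods}
The Douglas-Rachford residual is $R=\Pi-(I+K)^{-1}(2\Pi-\Id)$. Rearranging gives
\begin{equation}\label{eq:forms}
(I+K)R=\Id-(I-K)\Pi,\qquad \Id-2R=U(2\Pi-\Id),
\end{equation}
where $U=(I+K)^{-1}(I-K)$ is orthogonal because $K$ is skew-symmetric. By the first identity, $Z^*$ consists of the points $z^*=(I-K)\hat z$ with $\hat z$ an equilibrium, and then $\hat z=\Pi(z^*)$.

The projection of a vector $u$ onto a simplex has coordinates $\max\{u_i-\alpha,0\}$, where the \emph{threshold} $\alpha$ makes them sum to one. For a nonempty index set $\cA$, the threshold equals $\alpha_\cA(u)=(\sum_{i\in\cA}u_i-1)/|\cA|$ on the closed polyhedron
\begin{equation}\label{eq:cell}
\{u:\ u_i\ge\alpha_\cA(u)\text{ for }i\in\cA,\quad u_i\le\alpha_\cA(u)\text{ for }i\notin\cA\}.
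\end{equation}
There the projection is affine, and its linear part is the orthogonal projector onto the vectors that are supported on $\cA$ and sum to zero.

A pair $\sigma$ of index sets, one per player, defines a \emph{cell} $C_\sigma$, the product of two such polyhedra. The finitely many cells cover $\mathbb{R}^{n+m}$. On $C_\sigma$, the linear part of $\Pi$ is an orthogonal projector $D_\sigma$, and $R$ agrees with an affine map $R_\sigma$ whose linear part is
\[
M_\sigma=D_\sigma-(I+K)^{-1}(2D_\sigma-I).
\]
For each $z^*\in Z^*$, fix an open ball $\cN(z^*)$ centered at $z^*$ that meets only cells containing $z^*$. Such a ball exists because the cells are closed and finite in number.

\subsection{Semi-smooth Newton Methods}
The generalized Jacobian $\partial R(z)$ is the convex hull of all limits of $\nabla R(w)$, as $w\to z$ through points of differentiability. With $r_k=R(z_k)$, the method of \citet{Yang} is
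\begin{equation}\label{eq:ssn}
z_{k+1}=z_k+\Delta z_k,\qquad (G_k+\mu_kI)\Delta z_k=-r_k,\qquad G_k\in\partial R(z_k),\quad \mu_k=\theta_k\|r_k\|.
\end{equation}
Throughout, the choice of $G_k$ is arbitrary and $0<\theta_k\le\theta$ for a fixed $\theta$. If $r_k=0$, the sequence is constant from then on. The first lemma collects standard facts about piecewise affine maps; see \citet{Facchinei} for background.

\begin{lemma}\label{lem:pieces}
The following hold:
\begin{itemize}
\item[(i)] Each $M_\sigma$ is normal, $\|M_\sigma\|\le1$, and $h^\top M_\sigma h=\|M_\sigma h\|^2$ for all $h$.
\item[(ii)] Each $G\in\partial R(z)$ is a convex combination of matrices $M_\sigma$ with $z\in C_\sigma$.
\item[(iii)] If $z^*\in Z^*$, $z\in\cN(z^*)$, and $G\in\partial R(z)$, then $R(z)=G(z-z^*)$.
\end{itemize}
\end{lemma}

Call a square matrix $G$ \emph{monotone} if $h^\top Gh\ge0$ for all $h$. Every $G_k$ is monotone by (i) and (ii), so \eqref{eq:ssn} is well defined. The second lemma is the linear case of the firm nonexpansiveness of resolvents \citep{Rockafellar}.

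\begin{lemma}\label{lem:step}
If $G$ is monotone, $\mu>0$, and $(G+\mu I)d=-Gh$, then
\[
G(h+d)=-\mu d\qquad\text{and}\qquad\|h+d\|^2+\|d\|^2\le\|h\|^2.
\]
\end{lemma}

\section{Main Results}\label{sec:main}
We begin by identifying the equilibria at which the two-point bound holds, and prove quadratic convergence there. We then show that the rate can fail elsewhere, and modify the method to restore it.

\subsection{Linking the Two-Point Bound to Strict Complementarity}

\begin{theorem}\label{thm:link}
For $z^*\in Z^*$, the following are equivalent:
\begin{itemize}
\item[(a)] For some finite $L_2$, the bound \eqref{eq:two} holds for all $z,z'$ near $z^*$.
\item[(b)] $R$ is affine near $z^*$.
\item[(c)] The equilibrium $\Pi(z^*)$ is strictly complementary.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:generic}
\citet{BKS} prove that every matrix game has a strictly complementary equilibrium, and that the games with a unique equilibrium form an open dense set. This set is semialgebraic, so its complement has measure zero. Thus (a)--(c) hold in every game with a unique equilibrium. In particular, they hold with probability one in the uniform and normal random games tested by \citet{Yang}.
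\end{remark}

\subsection{Convergence Guarantee}

\begin{theorem}\label{thm:main}
Let $z^*\in Z^*$ and run \eqref{eq:ssn} from any $z_0\in\cN(z^*)$.
\begin{itemize}
\item[(i)] The distance $\|z_k-z^*\|$ is nonincreasing, and $z_k$ converges to a point $z_\infty\in Z^*$.
\item[(ii)] Suppose that $z_\infty$ satisfies one of (a)--(c). Then \eqref{eq:eb} holds near $z_\infty$ for some $\tau>0$, and for every such $\tau$ there is a $k_0$ with
\begin{equation}\label{eq:rate}
\|R(z_{k+1})\|\le\frac{\theta_k}{\tau}\,\|R(z_k)\|^2\qquad\text{for all }k\ge k_0.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The estimate \eqref{eq:rate} implies \eqref{eq:claim} for every $L_2\ge0$. Indeed, if $r_k\ne0$, then $\tau\,\dist(z_k,Z^*)\le\|r_k\|\le L_1\dist(z_k,Z^*)$ gives $\tau\le L_1$, so $\theta_k/\tau\le\theta L_1/\tau^2\le C/2$. No positive lower bound on $\theta_k$ is needed. By (i), the hypothesis of (ii) is automatic when $z_0$ is close enough to a zero satisfying (a)--(c).
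\end{remark}

\citet{Yang} also formulate their estimate for a general operator under four conditions. Lemma~\ref{lem:step} covers that version as well. Its proof is a condensed form of the standard argument \citep{Li,Zhou}, and Theorem~\ref{thm:main} does not depend on it.

\begin{proposition}\label{prop:general}
Let $F$ be $L_1$-Lipschitz and satisfy \eqref{eq:two} in place of $R$. Suppose that $F(z)\neq0$ and $\|F(z)\|\ge\tau\,\dist(z,F^{-1}(0))$. Let $G\in\partial F(z)$ satisfy $\|(G+\mu I)^{-1}\|\le1/\mu$ for all $\mu>0$, and let $(G+\theta\|F(z)\|I)d=-F(z)$. Then
\[
\|F(z+d)\|\le(\theta a+L_2a^2)\|F(z)\|^2\le C\|F(z)\|^2,\qquad a=\frac1\tau\Big(1+\frac{L_2}{\theta\tau}\Big).
\]
\end{proposition}

\subsection{A Game with Only Linear Convergence}
The hypothesis of Theorem~\ref{thm:main}(ii) cannot be dropped. For $b>\sqrt3$, let $A=B/\gamma$, where
\begin{equation}\label{eq:game}
B=\begin{bmatrix}0&-2&2&0&0\\2&0&-2&0&0\\-2&2&0&0&0\\0&0&0&0&-b\\0&0&0&b&0\end{bmatrix},
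\qquad\text{and set}\qquad q=\frac{b^2-3}{b^2+10}.
\end{equation}
Every $q\in(0,1)$ arises in this way; for example, $b=4$ gives $q=1/2$. The pure profile $(e_4,e_4)$ is an equilibrium at which actions $1,2,3$ are unplayed best responses. The corresponding zero is $z^*=(u^*,u^*)$ with $u^*=e_4-be_5$.

\begin{theorem}\label{thm:counter}
Consider the game \eqref{eq:game} and any $\theta>0$. There is an open set $\Omega$, with $z^*$ in its closure, such that every run of \eqref{eq:ssn} from $z_0\in\Omega$ converges to $z^*$ and satisfies
\[
c_1q^k\le\|R(z_k)\|\le c_2q^k\qquad\text{for all }k\ge0,
\]
where $c_1,c_2>0$ depend on $z_0$. In particular, $\|R(z_{k+1})\|/\|R(z_k)\|^2\to\infty$. Moreover, $R$ is differentiable at every $z_k$, and $\|R(z_k)\|$ is strictly decreasing.
\end{theorem}

For small $\mu_k$, a step almost projects $z_k-z^*$ onto the kernel of the current piece. In this game the projected point lies inside the next of three cells. The method therefore performs cyclic projections among three planes, and each projection shrinks the error by the factor $q$.

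\begin{remark}
Since $R$ is differentiable at the iterates, a different choice of $G_k$ cannot help. Since the residual decreases, the acceptance test in Algorithm~2 of \citet{Yang} would reject none of these steps. Like the statement it refutes, Theorem~\ref{thm:counter} concerns the iteration \eqref{eq:ssn}. We make no claim about which starting points a particular first-order warm start produces.
\end{remark}

\subsection{Algorithmic Framework for All Games}
The cycle persists because each step forgets the previous pieces. Algorithm~\ref{alg:avg} keeps their average, whose kernel is the intersection of their kernels. As long as only one piece has been seen, it takes the step \eqref{eq:ssn} with $G_k=M_{\sigma_k}$, the Jacobian selected by \citet{Yang}.

\begin{algorithm}[ht]
\caption{SSN with averaged pieces}\label{alg:avg}
\begin{algorithmic}[1]
\State \textbf{Input}: $z_0\in\mathbb{R}^{n+m}$ and parameters $\theta_k\in(0,\theta]$
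\For{$k=0,1,\dots$ as long as $r_k=R(z_k)\ne0$}
\State Let $\sigma_k$ be the pair of supports of $\Pi(z_k)$, and let $W_k$ be the set $\{\sigma_0,\dots,\sigma_k\}$.
\State Set $H_k=|W_k|^{-1}\sum_{\sigma\in W_k}M_\sigma$ and $\bar r_k=|W_k|^{-1}\sum_{\sigma\in W_k}R_\sigma(z_k)$.
\State Solve $(H_k+\mu_kI)\Delta z_k=-\bar r_k$, where $\mu_k=\theta_k\|r_k\|^2/\|\bar r_k\|$.
\State Set $z_{k+1}=z_k+\Delta z_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\kappa$ be the largest norm of a Moore-Penrose inverse $H^\dagger$, where $H=|W|^{-1}\sum_{\sigma\in W}M_\sigma$ and $W$ ranges over the finitely many nonempty sets of pairs $\sigma$. It depends only on $\gamma A$.

\begin{theorem}\label{thm:avg}
For every game, every $z^*\in Z^*$, and every $z_0\in\cN(z^*)$, Algorithm~\ref{alg:avg} is well defined and converges to a point of $Z^*$. For all but at most $n+m$ indices $k$, and hence for all $k$ beyond some $k_0$,
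\[
\|R(z_{k+1})\|\le\theta\kappa^2\|R(z_k)\|^2.
\]
\end{theorem}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelims}}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
(i) As in \eqref{eq:forms}, $I-2M_\sigma=U(2D_\sigma-I)$, which is a product of orthogonal matrices. So $M_\sigma$ is normal with norm at most one, and expanding $\|h-2M_\sigma h\|^2=\|h\|^2$ gives the identity.

(ii) Let $R$ be differentiable at $w$. For each $h$, some cell $C_\sigma$ contains $w+th$ along a sequence $t\downarrow0$. Then $w\in C_\sigma$ and $\nabla R(w)h=M_\sigma h$. A real vector space is not a finite union of proper subspaces, so $\nabla R(w)=M_\sigma$ for a single $\sigma$ with $w\in C_\sigma$. If $w$ is close to $z$, this cell also contains $z$. Now take limits and convex combinations.

(iii) Every cell containing $z$ contains $z^*$, so $R(z)=M_\sigma(z-z^*)$ for each such cell. Apply (ii).
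\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The identity is a rearrangement of the hypothesis. Its inner product with $h+d$ gives $d^\top(h+d)\le0$. Hence $\|h\|^2=\|(h+d)-d\|^2\ge\|h+d\|^2+\|d\|^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
\emph{(a)$\Leftrightarrow$(b).} If (b) holds, take $L_2=0$. Conversely, assume (a), fix $G\in\partial R(z^*)$, and let $z^*+h\in\cN(z^*)$. The segment from $z^*$ to $z^*+h$ lies in one cell, so $R(z^*+th)=tR(z^*+h)$ for $t\in[0,1]$. For small $t$, \eqref{eq:two} gives $t\|R(z^*+h)-Gh\|\le L_2t^2\|h\|^2$. Dividing by $t$ and letting $t\downarrow0$ shows that $R(z^*+h)=Gh$.

\emph{(b)$\Leftrightarrow$(c).} Let $(x,y)=\Pi(z^*)$, so that the first block of $z^*$ is $u=x-\gamma Ay$. Looking at a coordinate in the support of $x$ shows that the threshold of $u$ is $\alpha=-\gamma\min_j(Ay)_j$. Thus
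\[
u_i-\alpha=x_i-\gamma\big((Ay)_i-\min_j(Ay)_j\big).
\]
At most one of the two terms on the right is nonzero, so $u_i=\alpha$ exactly when $i$ is an unplayed best response. The same holds for the second player.

Under (c), the inequalities \eqref{eq:cell} for the supports of $x$ and $y$ are therefore strict. So $z^*$ is interior to a cell, which gives (b). If (c) fails, say $u_i=\alpha$, then the $i$th coordinate of $\Pi$ is a nonnegative function that vanishes at $z^*$. It is positive at $z^*+te_i$ for all $t>0$, since otherwise the threshold would rise and the projected coordinates would sum to less than one. Such a function is not affine near $z^*$. By \eqref{eq:forms}, neither is $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
If $z_k\in\cN(z^*)$, then $r_k=G_k(z_k-z^*)$ by Lemma~\ref{lem:pieces}, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:fejer}
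\|z_{k+1}-z^*\|^2+\|\Delta z_k\|^2\le\|z_k-z^*\|^2.
\end{equation}
So the iterates stay in $\cN(z^*)$, the $\mu_k$ are bounded, and $\Delta z_k\to0$. Therefore $r_k=-(G_k+\mu_kI)\Delta z_k\to0$, and the iterates have a cluster point $z_\infty\in Z^*$. Once they enter $\cN(z_\infty)$, \eqref{eq:fejer} holds with $z_\infty$ in place of $z^*$. Hence the whole sequence converges to $z_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
By (b), $R(z)=G(z-z_\infty)$ on an open ball centered at $z_\infty$. For $z$ in this ball, $z-G^\dagger R(z)$ is the projection of $z$ onto $z_\infty+\ker G$. It lies in the ball and is a zero, so $\dist(z,Z^*)\le\|G^\dagger\|\,\|R(z)\|$. This proves \eqref{eq:eb}.

Let $z_k^*$ be a zero nearest to $z_k$. For large $k$, the points $z_k$, $z_{k+1}$, and $z_k^*$ all lie in the ball. With $h=z_k-z_k^*$, we then have $G_k=G$, $r_k=Gh$, and $r_{k+1}=G(h+\Delta z_k)$. By Lemma~\ref{lem:step},
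\[
\|r_{k+1}\|=\mu_k\|\Delta z_k\|\le\mu_k\|h\|\le\frac{\theta_k}{\tau}\|r_k\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Squaring $\|(G+\mu I)w\|\ge\mu\|w\|$ and letting $\mu\to\infty$ shows that $G$ is monotone. Now let $\mu=\theta\|F(z)\|$, and let $z-h$ be a zero nearest to $z$. Write $F(z)=Gh+f$, so that $\|f\|\le L_2\|h\|^2$. Applying Lemma~\ref{lem:step} to the term $Gh$ gives $\|d\|\le\|h\|+\|f\|/\mu\le a\|F(z)\|$. Since $F(z)+Gd=-\mu d$, we have $\|F(z+d)\|\le\mu\|d\|+L_2\|d\|^2$, which yields the first inequality. The second follows from $\tau\le L_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Since $B$ is skew-symmetric, $K=\left[\begin{smallmatrix}0&B\\B&0\end{smallmatrix}\right]$. For $i\in\{1,2,3\}$, let $C_i$, $D_i$, and $M_i$ correspond to the index set $\{i,4\}$ for both players. Each $C_i$ contains $z^*$. Set $t_i=e_4-e_i$ and $v_i=(I-B)t_i$, so that
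\[
v_1=(-1,2,-2,1,-b),\qquad v_2=(-2,-1,2,1,-b),\qquad v_3=(2,-2,-1,1,-b).
\]
Then $\|v_i\|^2=b^2+10$, and $v_i^\top v_j=b^2-3$ for $i\ne j$. The index $i+1$, and the subscripts of $C,M,V,Q,p$ below, are read modulo $3$.

\emph{The kernels.} The matrix $D_i$ projects onto the range of the $10\times2$ matrix $\diag(t_i,t_i)$, and $D_iKD_i=0$ because $t_i^\top Bt_i=0$. By \eqref{eq:forms}, $M_ih=0$ if and only if $h=(I-K)D_ih$. Hence $\ker M_i$ is the range of $V_i=(I-K)\diag(t_i,t_i)$. This range contains $p_i=(v_i,v_i)=V_i(1,1)^\top$.

From $(I-K)^\top(I-K)=\diag(I-B^2,I-B^2)$ we get $V_i^\top V_j=(v_i^\top v_j)I_2$. The orthogonal projector onto $\ker M_i$ is therefore $Q_i=V_iV_i^\top/(b^2+10)$, and
\begin{equation}\label{eq:products}
Q_{i+1}p_i=q\,p_{i+1},\qquad \|Q_kQ_{k-1}\cdots Q_j\|=q^{k-j}\quad(k\ge j).
\end{equation}
Each $M_i$ is normal and monotone, so its nonzero eigenvalues $\lambda$ satisfy $|\mu/(\lambda+\mu)|\le\mu/|\lambda|$. Unitary diagonalization gives a constant $c$ such that
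\begin{equation}\label{eq:limit}
\|\mu(M_i+\mu I)^{-1}-Q_i\|\le c\mu\qquad\text{for all }\mu>0.
\end{equation}
Let $\rho=\|M_{i+1}p_i\|$, which is independent of $i$ by cyclic symmetry. It is positive because $\|Q_{i+1}p_i\|=q\|p_i\|<\|p_i\|$.

\emph{The cells.} We claim that there are $\eta,s_0>0$ such that
\begin{equation}\label{eq:next}
z^*+s(p_i+w)\in\operatorname{int}C_{i+1}\qquad\text{whenever }0<s\le s_0\text{ and }\|w\|\le\eta.
\end{equation}
Consider one block $u=u^*+sh$ with $h$ near $v_i$, and let $\cA=\{i+1,4\}$. Then $\alpha_\cA(u)=s(h_{i+1}+h_4)/2$. The inequalities \eqref{eq:cell} for coordinates $4$ and $5$ are strict for small $s$, because $u_4^*=1$ and $u_5^*=-b$. For $j\le3$, they compare $h_j$ with $(h_{i+1}+h_4)/2$. At $h=v_i$ this average is $3/2$, coordinate $i+1$ equals $2$, and the other two equal $-1$ and $-2$. All the inequalities are thus strict for $h$ near $v_i$, which proves \eqref{eq:next}. Shrink $\eta$ so that also $q(\rho+\eta)<\rho-\eta$.

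\emph{The iterates.} Let $\Omega$ be the set of points $z^*+\epsilon(p_0+w_0)$ with $0<\epsilon<\epsilon_0$ and $\|w_0\|<q\eta/2$, where $\epsilon_0\le s_0$ is chosen below. This set is open, and its closure contains $z^*$. For such a starting point, define $w_k$ by
\[
z_k=z^*+\epsilon q^k(p_k+w_k).
\]
We prove by induction that $\|w_k\|\le\eta$. Suppose this holds for all indices $j\le k$. For each such $j$, \eqref{eq:next} gives $\partial R(z_j)=\{M_{j+1}\}$ and $r_j=M_{j+1}(z_j-z^*)$. Consequently,
\begin{equation}\label{eq:sandwich}
\epsilon q^j(\rho-\eta)\le\|r_j\|\le\epsilon q^j(\rho+\eta),
\end{equation}
and \eqref{eq:ssn} becomes $z_{j+1}-z^*=\mu_j(M_{j+1}+\mu_jI)^{-1}(z_j-z^*)$. Using \eqref{eq:products}, \eqref{eq:limit}, and $\mu_j\le\theta\|r_j\|$, we obtain
\[
w_{j+1}=q^{-1}Q_{j+1}w_j+f_j,\qquad\|f_j\|\le c'\epsilon q^j,
\]
where $c'=c\,\theta(\rho+\eta)(\|p_0\|+\eta)/q$. By \eqref{eq:products}, every product of consecutive factors $q^{-1}Q_j$, including the empty product, has norm at most $1/q$. Unrolling the recursion gives
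\[
\|w_{k+1}\|\le\frac1q\Big(\|w_0\|+\frac{c'\epsilon}{1-q}\Big)\le\eta,
\]
provided that $\epsilon_0\le q(1-q)\eta/(2c')$. This completes the induction.

It follows that $z_k\to z^*$, that every $z_k$ is interior to a cell, and that \eqref{eq:sandwich} holds for all $j$. The residual decreases strictly because $q(\rho+\eta)<\rho-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
By Lemma~\ref{lem:pieces}(i), $h^\top H_kh$ is the average of $\|M_\sigma h\|^2$ over $\sigma\in W_k$. Hence $\ker H_k=\bigcap_{\sigma\in W_k}\ker M_\sigma$. Whenever $\ker H_k\subseteq\ker M_\sigma$, we have $M_\sigma=M_\sigma H_k^\dagger H_k$, and so
\begin{equation}\label{eq:dominate}
\|M_\sigma h\|\le\kappa\|H_kh\|\qquad\text{for all }h.
\end{equation}

Suppose that $z_0,\dots,z_k\in\cN(z^*)$ and $r_k\ne0$. Every cell indexed by $W_k$ contains $z^*$, so $r_k=M_{\sigma_k}(z_k-z^*)$ and $\bar r_k=H_k(z_k-z^*)$. By \eqref{eq:dominate}, $\|r_k\|\le\kappa\|\bar r_k\|$. The step is therefore well defined, with $0<\mu_k\le\theta\kappa\|r_k\|$. Lemma~\ref{lem:step} with $h=z_k-z^*$ gives \eqref{eq:fejer}, so by induction all iterates lie in $\cN(z^*)$. The same application, and a second one with $h=H_k^\dagger\bar r_k$, give
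\begin{equation}\label{eq:avgstep}
\|\Delta z_k\|\le\kappa\|\bar r_k\|,\qquad
\|H_k(z_{k+1}-z^*)\|=\mu_k\|\Delta z_k\|\le\kappa\mu_k\|\bar r_k\|=\theta_k\kappa\|r_k\|^2.
\end{equation}

The subspaces $\ker H_k$ are nested, so $\ker H_{k+1}\ne\ker H_k$ for at most $n+m$ indices $k$. For every other index, $\ker H_k\subseteq\ker M_{\sigma_{k+1}}$. Then \eqref{eq:dominate} and \eqref{eq:avgstep} yield
\[
\|r_{k+1}\|=\|M_{\sigma_{k+1}}(z_{k+1}-z^*)\|\le\theta\kappa^2\|r_k\|^2.
\]

It remains to prove convergence when the algorithm does not stop at a zero. By \eqref{eq:fejer}, $\Delta z_k\to0$ and the $\mu_k$ are bounded. So $\bar r_k=-(H_k+\mu_kI)\Delta z_k\to0$, and therefore $r_k\to0$ and $\mu_k\to0$. The sets $W_k$ are eventually constant, after which \eqref{eq:avgstep} gives $\|\bar r_{k+1}\|\le\kappa\mu_k\|\bar r_k\|$. Thus $\sum_k\|\Delta z_k\|\le\kappa\sum_k\|\bar r_k\|<\infty$, and $z_k$ converges to a zero of $R$.
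\end{proof}

\end{document}
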